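\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\def\d{\partial}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{{\bf Worst-case Convergence to Quasi-stationarity for the Banker Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Champagnat, Schott and Villemonais describe a distributed system before deadlock by its quasi-stationary distribution (QSD). We determine how slow the convergence to the QSD can be for the banker algorithm, when the $d$ customers are independent reflected Brownian motions with the same variance. For $d\geq6$ driftless customers with individually feasible claims in $[1/M,1]$, the worst rate is $M^{-(d-5)/2}$ up to logarithmic factors, and one resource suffices to produce it. The worst rate tends to $0$ already for five customers. For unit claims, drifts bounded by $\beta$ and any number of resources, the worst rate is exponentially small in $d(1+\beta)$, and no smaller. In contrast, colliding stacks with any constant drift and any constant nondegenerate covariance converge at rate at least $1/(50R^2)$, where $R$ is the intrinsic diameter of the state space.
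\end{abstract}

\section{Introduction}

Processors which share a finite pool of resources may end in deadlock. Champagnat, Schott and Villemonais~\cite{CSV} proposed to study such systems, for finite values of all their parameters, through the law of the state $X_t$ given that the deadlock time $\tau_\d$ has not occurred. For diffusion models of colliding stacks, their Theorem~4.3 gives a QSD $\alpha$ and constants $C,\gamma>0$ such that
\begin{equation}\label{eq:conv}
\|\PP_\mu(X_t\in\cdot\mid t<\tau_\d)-\alpha\|_{TV}\leq Ce^{-\gamma t}
\end{equation}
for all $t\geq0$ and all initial laws $\mu$. The constants are not explicit, and their second model, the banker algorithm, is treated only in discrete form. To use~\eqref{eq:conv} at a finite time one needs the size of $\gamma$. The state space is convex, so one may hope that $1/\gamma$ is at most of the order of its squared diameter.

We show that, for constant coefficients, this is true for colliding stacks and false for the banker algorithm, and we measure the failure. Let $\Gamma(d,M,\beta)$ be the infimum of the best rate in~\eqref{eq:conv} over banker models with $d$ independent customers, unit diffusion coefficients, feasible claims in $[1/M,1]$ and drifts in $[-\beta,\beta]$. We prove that
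\begin{align*}
\Gamma(d,M,0)&=M^{-(d-5)/2+o(1)}&&\text{as $M\to\infty$, for fixed $d\geq6$},\\
\Gamma(d,1,\beta)&=e^{-\Theta(d(1+\beta))}&&\text{as $d(1+\beta)\to\infty$, with $d\geq2$}.
\end{align*}
Each formula consists of an example and a matching bound valid for all models. For stacks we obtain~\eqref{eq:conv} with numerical constants, although correlated stacks are in general not reversible.

Section~\ref{sec:ex} describes the models and earlier work. Section~\ref{sec:qsd} collects the facts on QSD that we need. Section~\ref{sec:main} contains the three theorems and their proofs, and Section~\ref{sec:ccl} lists what remains open.

\section{Examples}\label{sec:ex}

\subsection{Colliding stacks}
Several stacks grow and shrink in a common memory. Each size is reflected at $0$, and the algorithm stops when the memory is full. Analyses for large memory include~\cite{Fla,LS,Mai}.

In the diffusion model, the rate $\gamma$ is a spectral gap. On a convex domain of diameter $D$, the gap of the Laplacian is at least $\pi^2/D^2$ for Neumann conditions~\cite{PW} and $3\pi^2/D^2$ for Dirichlet conditions~\cite{AC}. By symmetrization, the second result applies to independent driftless stacks. Wolfson~\cite{Wol} treats some non-symmetric Dirichlet problems, with constants depending on the drift and on the ground state. O\c{c}afrain~\cite{Oca} obtains rates of convergence to a QSD from Poincar\'e and Bakry--\'Emery criteria.

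\subsection{Banker algorithm}
Here each customer also announces a maximum claim, at which its holding is reflected. Limit theorems can be found in~\cite{LS,CDS}. The reflecting and absorbing faces now meet at obtuse angles, which is known to obstruct the log-concavity of the ground state~\cite{BF}. For mixed boundary conditions on smooth domains, exponential convergence with non-explicit constants is proved in~\cite{CDN}. The closest negative result known to us is Kielty's~\cite{Kie}: the gap of convex domains can degenerate under a Robin condition with negative parameter. We know of no earlier worst-case estimate of $\gamma$ for the banker algorithm.

\subsection{The general model}
Let $Q=\prod_{i=1}^d[0,\ell_i]$, with claims $\ell_i\in(0,\infty]$, and
$$E=\{x\in Q:\ \langle x,v_j\rangle<m_j,\ j=1,\ldots,r\},$$
where $v_j\in\mathbb{R}_+^d\setminus\{0\}$ and $m_j>0$ describe the $r$ resources. We assume that $E$ is bounded. Vectors are ordered coordinatewise, so that $0\leq x\leq y\in E$ implies $x\in E$.

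Let $W$ be a standard Brownian motion, $a$ a positive definite matrix, $b\in\mathbb{R}^d$ and $\xi_t=bt+\sqrt{2a}\,W_t$. The coordinate $X^i$ is the Skorokhod reflection of $X^i_0+\xi^i$ in $[0,\ell_i]$, and $\tau_\d$ is the exit time from $E$. We set $P_tf(x)=\EE_x[f(X_t);t<\tau_\d]$. Functions on $E$ are extended by $0$ to $Q$.

A \emph{stack model} has all $\ell_i=\infty$. A \emph{banker model} has $a=I$ and finite claims which are \emph{feasible}, meaning that $\ell_iv_{ji}\leq m_j$ for all $i,j$. Feasibility is only a normalization: an infeasible claim can be lowered to $\min_jm_j/v_{ji}$ without changing the killed process. It implies
\begin{equation}\label{eq:box}
\textstyle\prod_i[0,\ell_i/d)\subset E.
\end{equation}

\section{Quasi-stationary distributions}\label{sec:qsd}

Let $\Delta(T)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:Delta}
P_Tf(x)P_Tg(x')\leq e^{\Delta(T)}P_Tf(x')P_Tg(x),\quad\forall x,x'\in E,\ f,g\geq0.
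\end{equation}

\begin{prop}\label{prop:birk}
If $\Delta=\Delta(T)<\infty$, there is a unique QSD $\alpha$, and for $t\geq T$ the left-hand side of~\eqref{eq:conv} is at most $2\Delta\tanh(\Delta/4)^{\lfloor t/T\rfloor-1}$.
\end{prop}

\begin{proof}
By integration of~\eqref{eq:Delta}, the measures $\mu P_T$ form a set of diameter at most $\Delta$ for Hilbert's projective metric. Birkhoff's theorem~\cite{Bir} states that a positive operator with this property contracts the metric by the factor $\tanh(\Delta/4)$. Probability measures at projective distance $h$ are within $2h$ in total variation. Hence the stated bound holds between the normalizations of any $\mu P_t$ and $\mu'P_t$. Taking $\mu'=\mu P_s$ shows that they converge. The limit $\alpha$ does not depend on $\mu$, so it is the unique QSD. Finally, take $\mu'=\alpha$.
\end{proof}

When $a=I$, the process is reversible for $\nu(dx)=e^{\langle b,x\rangle}dx$, with Dirichlet form $\cE(f)=\int|\nabla f|^2d\nu$. Norms and scalar products of functions are those of $L^2(\nu)$. Killing outside a relatively open $U\subset Q$ corresponds to the form domain $\cD(U)$, the closure in $H^1$ of the Lipschitz functions with compact support in $U$. We write $\lambda(U)$ for the lowest eigenvalue.

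For $U=E$, let $\lambda_0<\lambda_1$ be the first two eigenvalues and $\eta>0$, $\eta_1$ normalized eigenfunctions. They are bounded, since $P_t$ has a bounded kernel. Put $\gamma_*=\lambda_1-\lambda_0$, and let $H\geq0$ be the operator such that $e^{-tH}=e^{\lambda_0t}P_t$. For $\chi$ Lipschitz and $f$ in the domain of $H$, expanding the gradient gives
\begin{equation}\label{eq:loc}
\cE(\chi f)-\lambda_0\|\chi f\|^2=\langle Hf,\chi^2f\rangle+\int|\nabla\chi|^2f^2d\nu.
\end{equation}

\begin{prop}\label{prop:gap}
Assume that $a=I$ and $\Delta(T)<\infty$ for some $T$. Then~\eqref{eq:conv} holds for some $C$ if and only if $\gamma\leq\gamma_*$.
\end{prop}

\begin{proof}
Take $g=\eta$ in~\eqref{eq:Delta} and integrate against $\eta(x')\nu(dx')$. This gives $|P_Tf|\leq C\|f\|\eta$. Applied to $P_{t-T}(f-\langle f,\eta\rangle\eta)$, it yields
$$|e^{\lambda_0t}P_tf-\langle f,\eta\rangle\eta|\leq C'\|f\|e^{-\gamma_*t}\eta,\quad t\geq T.$$
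Integrating against $\mu$ and dividing by the case $f=1$, we get~\eqref{eq:conv} with $\gamma=\gamma_*$ and $\alpha$ proportional to $\eta\nu$. Conversely $\alpha(\eta_1)=0$, while $\EE_x[\eta_1(X_t)\mid t<\tau_\d]$ has exact order $e^{-\gamma_*t}$ when $\eta_1(x)\neq0$.
\end{proof}

Theorem~\ref{thm:d} will show that this proposition applies to every banker model. We therefore define $\Gamma(d,M,\beta)$ as the infimum of $\gamma_*$ over all banker models in dimension $d$ with $1/M\leq\ell_i\leq1$ and $|b_i|\leq\beta$. For $d\geq2$, the driftless model $E=[0,1)\times[0,1]^{d-1}$ shows that $\Gamma\leq\pi^2$.

We shall also use the FKG inequality in the following form~\cite{KR}. If a probability density $\varrho$ on a product of intervals satisfies $\varrho(x\vee y)\varrho(x\wedge y)\geq\varrho(x)\varrho(y)$, then any two bounded nonincreasing functions have nonnegative covariance under $\varrho$.

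\section{Main results}\label{sec:main}

\subsection{The banker algorithm with a fixed number of customers}

\begin{thm}\label{thm:M}
For each $d\geq6$ there are $c_d,C_d>0$ such that, for all $M\geq3$,
$$c_d\,M^{-(d-5)/2}(\log M)^{-C_d}\leq\Gamma(d,M,0)\leq C_d\,M^{-(d-5)/2}.$$
Moreover $\Gamma(5,M,0)\leq C_5(\log M)^{-1/2}$. Both upper bounds are achieved by models with a single resource.
\end{thm}

All these models have diameter at most $\sqrt d$. From five customers on, the rate therefore has no positive lower bound in terms of the diameter and of the numbers of customers and resources.

In the example, one customer has a small claim, which it can reach only when the others hold almost nothing. The state space is a thin layer whose upper face is absorbing, except for a small reflecting window. Such windows are familiar from quantum waveguides~\cite{BGRS}. We tune the window close to the size at which it binds a state. The role of the dimension is then the same as for coupling constant thresholds of Schr\"odinger operators~\cite{KS}. In this subsection, $c$ and $C$ depend only on $d$.

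\begin{proof}[Proof of the upper bounds]
We may assume that $M$ is large. Let $n=d-1$, $\ell=1/M$ and $Q=[0,1]^n\times[0,\ell]$, with points $(y,z)$. For $0<\theta<1$ and $0<\zeta\leq\ell$, the constraint
$$z+\zeta(y_1+\dots+y_n)<\ell+\zeta\theta$$
defines a banker model with one resource. As $\zeta\downarrow0$, its state space increases to
$$U_\theta=Q\setminus\{z=\ell,\ y_1+\dots+y_n\geq\theta\}.$$
By the min-max principle, its eigenvalues converge to those of $U_\theta$. It is thus enough to bound the gap of $U_\theta$ for one value of $\theta$.

Put $\kappa(\theta)=\pi^2/(4\ell^2)-\lambda(U_\theta)\geq0$. This function is continuous. Indeed, the piecewise linear homeomorphism of $[0,1]$ which sends $\theta$ to $\theta'$, applied to each $y_i$, maps $U_\theta$ onto $U_{\theta'}$, with distortion tending to $1$ as $\theta'\to\theta$. As $\theta\to0$, the weak limit points in $H^1$ of the normalized ground states have unit norm and zero trace on $\{z=\ell\}$, so $\kappa(\theta)\to0$. For $\theta_1=2n^2\ell$ we have $U_{\theta_1}\supset[0,2n\ell)^n\times[0,\ell]$, so $\kappa(\theta_1)>1$.

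Let $N=\lfloor1/(\pi\theta_1)\rfloor$ and $\Sigma=\sum_{k\in\{1,\ldots,N\}^n}|k|^{-4}$. Then $\Sigma\geq cM^{d-5}$ if $d\geq6$, and $\Sigma\geq c\log M$ if $d=5$. Choose $\theta<\theta_1$ such that
$$\kappa:=\kappa(\theta)=44\,\Sigma^{-1/2}\leq1,$$
and let $\eta$ be the normalized ground state of $U_\theta$. The functions
$$g_k(y,z)=\sqrt{2/\ell}\,\cos\Big(\frac{\pi z}{2\ell}\Big)\prod_{i=1}^n\cos(\pi k_iy_i),\quad k\in\mathbb{Z}_+^n,$$
belong to $\cD(U_\theta)$ and are orthogonal, with $\|g_k\|\leq\|g_0\|=1$. Green's formula gives
$$(\kappa+\pi^2|k|^2)\langle\eta,g_k\rangle=\int s(y)\prod_i\cos(\pi k_iy_i)\,dy,\qquad s(y)=\frac{\pi}{2\ell}\sqrt{2/\ell}\;\eta(y,\ell).$$
The trace $s$ is nonnegative and vanishes where $\sum y_i>\theta$. With $\omega=\langle\eta,g_0\rangle$, the case $k=0$ reads $\int s=\kappa\omega$. For $k\in\{1,\ldots,N\}^n$ we have $\sum\pi k_iy_i\leq1$ on the support of $s$, so the product of cosines is at least $1/2$ there. Hence $\langle\eta,g_k\rangle\geq\kappa\omega/(22|k|^2)$.

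Bessel's inequality now gives $\kappa\omega\Sigma^{1/2}\leq22$, that is, $\omega\leq1/2$. The function $g_0-\omega\eta$ is orthogonal to $\eta$, and its Rayleigh quotient is $\lambda(U_\theta)+\kappa/(1-\omega^2)$. The gap of $U_\theta$ is therefore at most $4\kappa/3\leq60\,\Sigma^{-1/2}$.
\end{proof}

For the lower bound, we attach a box to each sign of $\eta_1$ and show that $\gamma_*$ controls the overlap of the two boxes. This alone would give the exponent $(d-1)/2$. The remaining factor $M^2$ comes from the recurrence of planar Brownian motion, which lets two coordinates pass from one box to the other at logarithmic cost.

\begin{proof}[Proof of the lower bound]
Consider a driftless banker model with claims in $[1/M,1]$, and let $\delta=\ell_d$ be the smallest claim. By~\eqref{eq:box}, $\lambda_0\leq C\delta^{-2}$. We may assume $\gamma_*\leq1$. We write $f\gtrsim g$ for $f\geq c(\log M)^{-C}g$, and $|A|$ for the volume of $A$.

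\emph{Step 1: monotonicity.} Let $x\leq y$, and take independent unkilled processes $\tilde X$ from $x$ and $Y$ from $y$. Let $X^i$ follow $\tilde X^i$ until it meets $Y^i$, and follow $Y^i$ afterwards. Then $X$ is a copy of the process and $X\leq Y$, so $X$ survives whenever $Y$ does. Hence $P_t$ preserves nonnegative nonincreasing functions. With probability at least $c$, independently of $Y$, each $\tilde X^i$ hits $\ell_i$ before time $1$, and then $X_1=Y_1$. Therefore
\begin{equation}\label{eq:mono}
P_tf(x)\geq cP_tf(y),\quad\forall x\leq y,\ t\geq1,\ f\geq0.
\end{equation}

\emph{Step 2: two almost orthogonal functions.} Let $\psi_\pm$ be the normalized positive and negative parts of $\eta_1$. They are orthogonal and $\cE(\psi_\pm)=\lambda_1$, so $\langle\psi_\pm,e^{-tH}\psi_\pm\rangle\geq e^{-\gamma_*t}$ by Jensen's inequality. Testing the contraction $e^{-tH}$ on $\psi_++\psi_-$ gives $\langle\psi_+,e^{-tH}\psi_-\rangle\leq\gamma_*t$. Put
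$$u_\pm=\int_1^\infty e^{(\lambda_0-1)t}P_t\psi_\pm\,dt=(1+H)^{-1}e^{-1-H}\psi_\pm.$$
Then
\begin{equation}\label{eq:u}
c\leq\|u_\pm\|\leq1,\qquad\|Hu_\pm\|\leq1,\qquad\langle u_+,u_-\rangle\leq2\gamma_*.
\end{equation}
By~\eqref{eq:mono}, $u_\pm(x)$ lies between $c$ and $1$ times the nonincreasing function $\sup_{y\geq x}u_\pm(y)$. By the strong Markov property, for every stopping time $T$,
\begin{equation}\label{eq:super}
u_\pm(x)\geq\EE_x\big[e^{(\lambda_0-1)T}u_\pm(X_T);\,T<\tau_\d\big].
\end{equation}

\emph{Step 3: two boxes.} By~\eqref{eq:u}, $\cE(u_\pm)\leq C\delta^{-2}$. The integral of $u_\pm^2$ over a slice $\{x_i=\text{const}\}$ is at most $\ell_i^{-1}+2\|\d_iu_\pm\|\leq C/\delta$. So at least half of $\|u_\pm\|^2$ is carried by $\{\min_ix_i\geq2\delta_0\}$, where $\delta_0=c\delta$.

Cover this set by at most $C(\log M)^d$ cells $\hat B=\prod_i[B_i,2B_i]$, where $B_i\geq\delta_0$ is of the form $2^{-k}\ell_i$ with $k\geq1$. Choose a cell such that $\int_{\hat B}u_-^2\gtrsim1$, and let $B=\prod_i[0,B_i]$. By~\eqref{eq:mono},
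$$|B|^{-1/2}\geq\inf_Bu_-\geq c\sup_{\hat B}u_-\gtrsim|B|^{-1/2}.$$
Choose $A=\prod_i[0,A_i]$ in the same way for $u_+$. We obtain
\begin{equation}\label{eq:AB}
u_+\gtrsim|A|^{-1/2}\text{ on }A,\qquad u_-\gtrsim|B|^{-1/2}\text{ on }B,\qquad\int_{\hat B}u_-\gtrsim|B|^{1/2}.
\end{equation}

\emph{Step 4: survival in a section.} Let $J$ be a set of one or two indices and $s=\min_{i\in J}B_i$. Write $x=(x_J,x')$, and let $B',\hat B'$ be the projections of $B,\hat B$ on the coordinates outside $J$. Let $F$ be the section of $E$ at $x_J=(B_i/2)_{i\in J}$, so that $[0,s/2]^J\times F\subset E$. Denote by $S_t$ the semigroup of $X'$ killed outside $F$, multiplied by $e^{\lambda_0t}$. We claim that there is $t_J\leq s^2$, with $t_J\gtrsim s^2$, such that
\begin{equation}\label{eq:section}
\langle\one_{B'},S_t\one_{B'}\rangle\gtrsim|B'|,\quad\forall t\leq t_J.
\end{equation}

Write $e^{-20t/s^2}S_t=e^{-tK}$. The inclusion above gives $\lambda_0\leq\lambda(F)+2\pi^2/s^2$, so $K\geq0$. Take a $C/s$-Lipschitz function $\chi(x_J)\in[0,1]$, equal to $1$ on $\hat B$ and to $0$ as soon as $x_i\leq B_i/2$ for some $i\in J$. Almost all sections of $w=\chi u_-$ belong to $\cD(F)$. Letting $K$ act on $x'$, and using $(1-e^{-x})^2\leq x$, \eqref{eq:loc} and~\eqref{eq:u}, we get
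$$\|w-e^{-tK}w\|^2\leq t\big(\cE(w)-\lambda_0\|w\|^2+20s^{-2}\big)\leq Ct/s^2.$$
In view of~\eqref{eq:AB}, we can choose $t_J\gtrsim s^2$ such that $\int_{\hat B}e^{-tK/2}w\gtrsim|B|^{1/2}$ for $t\leq t_J$. Since $\|w\|\leq1$, this gives $\|e^{-tK/2}\one_{\hat B}\|^2\gtrsim|B|$, hence $\langle\one_{\hat B'},S_t\one_{\hat B'}\rangle\gtrsim|B'|$. Now $\hat B'\subset2B'$, and $\int_{2B'}f\leq2^d\int_{B'}f$ for nonincreasing $f\geq0$. The operator $S_t$ is symmetric and, as in Step~1, preserves such functions. Applying this inequality twice proves~\eqref{eq:section}.

\emph{Step 5: one or two coordinates move at little cost.} Let $\bar u(x_J)$ be the mean of $u_+(x_J,\cdot)$ over $B'$. Let $Z=\{0\}$ if $|J|=1$, and $Z=[0,\delta_0]^2$ if $|J|=2$. We claim that
\begin{equation}\label{eq:spread}
\text{the mean of $\bar u$ over $[0,s]^J$ is}\ \gtrsim\inf_Z\bar u.
\end{equation}

Let $T$ be the hitting time of $Z$ by $X^J$. Let $G$ be the event that $T\leq t_J$ and that $X^J$ stays in $[0,s/2]^J$ up to $T$. Suppose $|x_J|\leq\varepsilon\leq s/4$. In dimension $1$ or $2$, Brownian motion from $x_J$ hits $Z$ before leaving the ball of radius $2\varepsilon$ with probability at least $c/\log M$, and the exit time from this ball has mean at most $2\varepsilon^2$. Take $\varepsilon^2=c't_J/\log M$ with $c'$ small. Then $\varepsilon\gtrsim s$, and $\PP_{x_J}(G)\gtrsim1$ by Markov's inequality.

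Since $X'$ is independent of $X^J$, averaging~\eqref{eq:super} over $x'\in B'$ gives
$$\bar u(x_J)\geq\frac1e\,\EE_{x_J}\Big[\one_G\,\frac1{|B'|}\int_{B'}S_T\one_{B'}(x')\,u_+(X^J_T,x')\,dx'\Big].$$
The first factor in the integral is nonincreasing, and the second is comparable to a nonincreasing function. The FKG inequality for the uniform law on $B'$ and~\eqref{eq:section} give $\bar u(x_J)\gtrsim\inf_Z\bar u$ for $|x_J|\leq\varepsilon$. This proves~\eqref{eq:spread}.

\emph{Step 6: conclusion.} Put $\rho_i=\max(A_i/B_i,B_i/A_i)$. Then $\rho_d\leq C$, and $\rho_i\leq CM$ for all $i$. Number the other coordinates so that $\rho_1\geq\dots\geq\rho_{d-1}$. After exchanging $u_+$ and $u_-$ if necessary, two distinct indices $j,k\in\{1,2,3\}$ satisfy $A_j\leq B_j$, $A_k\leq B_k$ and $B_k\leq B_j$. Let
$$m=|A|^{-1/2}\prod_{i\neq j,k}\min(1,A_i/B_i).$$
By~\eqref{eq:AB} and~\eqref{eq:spread} with $J=\{j,k\}$, the mean of $u_+$ over $B\cap\{x_j\leq B_k\}$ is $\gtrsim m$. By~\eqref{eq:mono}, so is its mean over the face $B\cap\{x_j=0\}$. By~\eqref{eq:spread} with $J=\{j\}$, so is its mean over $B$. Therefore
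$$2\gamma_*\geq\langle u_+,u_-\rangle\gtrsim|B|^{1/2}m=(\rho_j\rho_k)^{1/2}\prod_{i\neq j,k}\rho_i^{-1/2}.$$
Since $d\geq6$, we have $\rho_j\rho_k\geq\rho_4\rho_5$. Apart from $j,k,4,5,d$ there are $d-5$ indices, and each contributes at least $cM^{-1/2}$.
\end{proof}

\subsection{Colliding stacks}

Without reflection at the claims, no such slowdown occurs. Put $\langle x,y\rangle_a=\langle x,a^{-1}y\rangle$, and let $R$ be the diameter of $E$ for the corresponding norm $|\cdot|_a$.

\begin{thm}\label{thm:stacks}
Consider a stack model with any $d$, $r$, constant drift $b$ and constant positive definite $a$. For all $T>0$ and $x,x'\in E$,
\begin{equation}\label{eq:harnack}
\PP_{x'}(X_T\in\cdot\mid T<\tau_\d)\leq e^{35R^2/T}\,\PP_x(X_T\in\cdot\mid T<\tau_\d).
\end{equation}
Consequently $\Delta(T)\leq70R^2/T$, and~\eqref{eq:conv} holds with $C=21$ and $\gamma=1/(50R^2)$.
\end{thm}

The order $R^{-2}$ is optimal in every dimension. For $a=I$, $b=0$ and $E=[0,1)\times[0,\varepsilon)^{d-1}$, we have $\gamma_*=2\pi^2$ and $R\to1$ as $\varepsilon\to0$.

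The proof uses the formula of Bou\'e and Dupuis~\cite{BD}: for every bounded Borel functional $F$ of a continuous path on $[0,T]$,
\begin{equation}\label{eq:BD}
-\log\EE e^{-F(\xi)}=\inf_u\EE\Big[F\Big(\xi+\int_0^\cdot u_t\,dt\Big)+\frac14\int_0^T|u_t|_a^2\,dt\Big],
\end{equation}
where $u$ ranges over square-integrable progressively measurable controls. The idea of interpolating controls is due to Borell~\cite{Bor}, and that of proving a Harnack inequality by a drift which forces two paths to meet is from~\cite{ATW}.

\begin{proof}
Let $f:E\to[e^{-N},1]$ be measurable. Define $F^N_{x,f}$ as $-\log f(X_T)$ if the reflected path $X$ from $x$ stays in $E$ up to $T$, and as $N$ otherwise. Let $V^N(x,f)$ be the corresponding value of~\eqref{eq:BD}. We show that
\begin{equation}\label{eq:V}
V^N(x,f)+V^N(x',1)\leq V^{2N}(x,1)+V^{2N}(x',f)+35R^2/T.
\end{equation}
Letting $N\to\infty$ for fixed $f$, and then approximating indicators, gives~\eqref{eq:harnack}.

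Take controls $u,u'$, with controlled reflected paths $X$ from $x$ and $X'$ from $x'$. Let $\sigma$ be the first time at which one of them leaves $E$, and let $w=u'-u$. Put $t_k=(1-2^{-k})T$ and $h_k=t_{k+1}-t_k$. Fix $k\geq1$ and let $S=t_k+h_k/2$. Let $\theta=\sin^2\varphi$, where $\varphi$ interpolates linearly the values $0,\frac\pi4,\frac\pi4,\frac\pi2,\frac\pi2$ at the times $0,t_1,t_k,S,T$.

We define reflected paths $Z$ from $x$ and $Z'$ from $x'$ by the respective controls
$$u+(\theta w+p)\one_{t<\sigma}\qquad\text{and}\qquad u'-(\theta w+p)\one_{t<\sigma}.$$
Here $p=\dot\theta\,(X'-X)$ on $[0,S]$. After $S$, the coordinate $p^i$ equals $2(X'^i_S-Z^i_S)/h_k$ until $Z^i$ meets $X'^i$, and vanishes afterwards.

Suppose that $\sigma>T$. Recall that the reflection of an input is the least nonnegative path obtained by adding to it a nonnegative nondecreasing function. On $[0,S]$, the path $(1-\theta)X+\theta X'$ is nonnegative and equals the input of $Z$ plus such a function. Hence $Z\leq(1-\theta)X+\theta X'$, and likewise $Z'\leq\theta X+(1-\theta)X'$. After $S$, the path $Z'$ has control $u-p$ with $p\geq0$, so $Z'\leq X$. As long as $Z^i<X'^i$, the path $X'^i$ is not reflected and $X'^i-Z^i$ decreases at rate at least $p^i$. These two paths thus meet by time $t_{k+1}$, and then coincide. Consequently $Z$ and $Z'$ stay in $E$, and $Z_T=X'_T$.

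In this case, the terminal costs $F^N$ of $Z,Z'$ have the same sum as the terminal costs $F^{2N}$ of $X,X'$. If $\sigma\leq T$, the first sum is at most $2N$ and the second is at least $2N$. The sum of the two control costs increases by $\frac12\EE\int_0^{T\wedge\sigma}q\,dt$, where
$$q=-\theta(1-\theta)|w|_a^2+(2\theta-1)\langle w,p\rangle_a+|p|_a^2.$$
The comparisons above remain valid up to $\sigma$, and give the following bounds before that time.
\begin{itemize}
\item On $[0,t_1]$ and $[t_k,S]$, maximizing over $w$ gives $q\leq|p|_a^2/(4\theta(1-\theta))\leq R^2\dot\varphi^2$.
\item On $[t_1,t_k]$, $q=-|w|_a^2/4$.
\item On $[S,t_{k+1}]$, the vector $h_kp/2$ lies between $0$ and $X'_S$, hence in $E$. Thus $|p|_a\leq2R/h_k$, and $q\leq|w|_a^2/16+5|p|_a^2$.
\item After $t_{k+1}$, $q=0$.
\end{itemize}
Let $D_0=0$ and $D_k=\EE\int_{t_k}^{t_{k+1}}|w|_a^2\one_{t<\sigma}\,dt$ for $k\geq1$. This is a bounded sequence, and
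$$\EE\int_0^{T\wedge\sigma}q\,dt\leq\frac{R^2}T\Big[\frac{\pi^2}8+2^{k+1}\Big(\frac{\pi^2}8+10\Big)\Big]+\frac{D_k}{16}-\frac{D_{k-1}}4.$$
Average over $k\geq1$ with weights $3\cdot4^{-k}$. The terms $D_k$ cancel, and what remains is $(60+7\pi^2/8)R^2/T<70R^2/T$. For some $k$, the total cost therefore increases by at most $35R^2/T$. Taking the infimum over $u,u'$ proves~\eqref{eq:V}.

Finally, apply Proposition~\ref{prop:birk} with $T=50R^2$. Then $\Delta\leq1.4$, $\tanh(\Delta/4)<1/e$ and $2\Delta e^2<21$. For $t<T$ the claimed bound is trivial.
\end{proof}

\subsection{The banker algorithm with many customers or large drifts}

\begin{thm}\label{thm:d}
There are universal constants $c,C>0$ such that, for all $d\geq2$ and $\beta\geq0$,
$$e^{-Cd(1+\beta)}\leq\Gamma(d,1,\beta)\leq Ce^{-cd(1+\beta)}.$$
More generally, every banker model with claims in $[1/M,1]$ and $|b_i|\leq\beta$ has $\Delta(T)<\infty$ for some $T\leq3$, and $\gamma_*\geq M^{-d}e^{-Cd(1+\beta)}$.
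\end{thm}

The example has two groups of customers, and one resource for each pair of customers from different groups. Given survival, one group reaches its claims while the other holds back, and the groups very rarely exchange roles. The same mechanism slows down the hard-core model on bipartite graphs~\cite{DFJ}, and we quantify it by an estimate of Agmon type~\cite{Agm}. For $d=2$ the example is the square with a broken corner of~\cite[Section~2.2]{CSV}. If the faces $x_i=1$ were absorbing, Theorem~\ref{thm:stacks} would give a rate of at least $1/(50d)$ for every drift.

\begin{proof}[Proof of the upper bound]
Adding a customer who uses no resource does not increase $\gamma_*$, so we assume $d=2n$. Take all drifts equal to $\beta$, and
$$E=\{(x,y)\in[0,1]^n\times[0,1]^n:\ x_i+y_j<9/5\ \text{for all }i,j\}.$$
In dimension one, $\lambda([0,s))=\beta^2/4+k^2/s^2$, where $k\in[\pi/2,\pi)$ solves $-k\cot k=\beta s/2$ and is nondecreasing in $s$. With $\Lambda=\lambda([0,1))$, we get $\Lambda\geq(\beta^2+\pi^2)/4$ and $\lambda([0,4/5))\leq25\Lambda/16$. Since $E\supset[0,1]^n\times[0,4/5)^n$, it follows that $\lambda_0\leq25n\Lambda/16$.

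Let $\phi(t)=(10t-9)_+$ and $\vartheta=\frac\pi2\phi^2$ on $[0,1]$. For $f\in H^1(0,1)$, we have $f'^2\geq((f\cos\vartheta)')^2-\vartheta'^2f^2$, and $f\cos\vartheta$ vanishes at $1$. Moreover $\sin^2\vartheta\leq2\phi$ and $\vartheta'^2\leq400\Lambda\phi$. Therefore
$$\int_0^1f'^2e^{\beta t}dt\geq\Lambda\int_0^1(1-402\phi)f^2e^{\beta t}dt.$$
Put $\Phi=\sum_i\phi(x_i)+\sum_j\phi(y_j)$ and $h=n/5000$. Summing over the coordinates, we see that every $f\in\cD(E)$ which vanishes on $\{\Phi\geq2h\}$ satisfies
$$\cE(f)\geq\Lambda(2n-804h)\|f\|^2\geq(\lambda_0+n\Lambda/4)\|f\|^2.$$

Let $\mathbf m=\eta^2\nu$ and $h_0=\sqrt{800/\Lambda}$. For $t\leq2h$, apply this inequality and~\eqref{eq:loc} to $\chi\eta$, where $\chi=\min(1,(t-\Phi)_+/h_0)$. Since $|\nabla\Phi|^2\leq200n$, we obtain
$$\mathbf m(\Phi\leq t-h_0)\leq\mathbf m(t-h_0<\Phi<t).$$
Each decrease of $t$ by $h_0$ thus divides $\mathbf m(\Phi\leq t)$ by at least $2$, and
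$$\varepsilon:=\mathbf m(\Phi\leq h)\leq2^{-\lfloor h/h_0\rfloor}\leq2e^{-cn(1+\beta)}.$$

On $E$, the inequalities $x_i>0.9$ and $y_j>0.9$ are incompatible, so $\Psi=\sum_i\phi(x_i)-\sum_j\phi(y_j)$ satisfies $|\Psi|=\Phi$. Now let $\chi$ be $\Psi/h$ truncated to $[-1,1]$. It changes sign under the exchange of $x$ and $y$, so $\chi\eta$ is orthogonal to $\eta$. By~\eqref{eq:loc},
$$\gamma_*\leq\frac{200n}{h^2}\,\frac{\varepsilon}{1-\varepsilon}.$$
This proves the claim when $n(1+\beta)$ is large. Otherwise it follows from $\Gamma\leq\pi^2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\delta=1/(M(1+\beta))$ and $T=2+\delta^2$. Let $G_i$ be the event that $X^i<\delta$ throughout $[1,1+\delta^2]$, and let $G=\bigcap_iG_i$.

Consider the unkilled coordinate $X^i$, with invariant law $\pi_i$ and transition density $q_t$ with respect to $\pi_i$. Its nonzero eigenvalues are $b_i^2/4+\pi^2k^2/\ell_i^2$ for $k\geq1$. The normalized eigenfunctions are multiples of $e^{-b_ix/2}\cos(\pi kx/\ell_i-\vartheta_k)$ for suitable phases $\vartheta_k$, and their squares are at most $2e^{|b_i|}$. Hence, for $t\geq1$,
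$$|q_t-1|\leq2e^{|b_i|-b_i^2/4}\sum_{k\geq1}e^{-\pi^2k^2}<\frac12.$$
Moreover $\pi_i([0,\delta/2])\geq\delta e^{-\beta}/2$. From $[0,\delta/2]$, the coordinate stays below $\delta$ for a time $\delta^2$ if $|\xi^i|<\delta/4$ during that time. This has probability at least $c$, because $|b_i|\delta\leq1$. It follows that, for all endpoints,
$$\PP(G_i\mid X^i_0,X^i_T)\geq p:=c\,\delta e^{-\beta}.$$

The transition density of a one-dimensional diffusion satisfies $q_t(x,y)q_t(x',y')\geq q_t(x,y')q_t(x',y)$ for $x\leq x'$ and $y\leq y'$~\cite{KM}. The FKG inequality therefore applies to the finite-dimensional laws of the unkilled process given $X_0$ and $X_T$. Both $G$ and $\{T<\tau_\d\}$ are decreasing events. Each is an increasing union of decreasing limits of decreasing events which depend on finitely many times. So they are positively correlated given $X_0$ and $X_T$, and for $f\geq0$,
$$p^dP_Tf(x)\leq\EE_x[f(X_T);\,T<\tau_\d,\ G]=P_1\tilde P_{\delta^2}P_1f(x)\leq P_Tf(x).$$
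Here $\tilde P$ is the semigroup killed outside $E\cap[0,\delta)^d$. As $\delta\leq\ell_i$, it is the semigroup of a stack model, with $R^2\leq d\delta^2$.

By Theorem~\ref{thm:stacks}, $\tilde P_{\delta^2}$ satisfies~\eqref{eq:Delta} with constant $70d$. By integration, so does $P_1\tilde P_{\delta^2}P_1$. Thus $\Delta:=\Delta(T)\leq70d+2d\log(1/p)$. Since $1-\tanh(\Delta/4)\geq e^{-\Delta/2}$, Propositions~\ref{prop:birk} and~\ref{prop:gap} give
$$\gamma_*\geq\tfrac13e^{-35d}p^d\geq M^{-d}e^{-Cd(1+\beta)}.$$
\end{proof}

\section{Concluding remarks and open questions}\label{sec:ccl}

For constant coefficients, the convergence theorem of~\cite{CSV} holds with constants that depend only on the intrinsic diameter. No such statement extends to the banker algorithm. The example of Theorem~\ref{thm:M} is finely tuned, and its deadlock rate $\lambda_0$ is of order $M^2$. It concerns the conditioned process, and lies far from the regime $\lambda_0\ll\gamma$ in which the unconditioned estimates of~\cite{CSV} are accurate.

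We do not know whether $\Gamma(4,M,0)$ stays bounded away from $0$, what the exact order of $\Gamma(5,M,0)$ is, or whether the logarithmic factor in Theorem~\ref{thm:M} can be removed. Lower bounds on the rate for correlated customers, and the random walk models, are not treated here.

\begin{thebibliography}{99}
\bibitem{Agm} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton Univ. Press, 1982.
\bibitem{AC} B. Andrews, J. Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.} 24, 2011.
\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{Bir} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{Bor} C. Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 2000.
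\bibitem{BD} M. Bou\'e, P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.
\bibitem{BF} D. Bucur, I. Fragal\`a. Concavity and hot spots in elliptic problems under mixed boundary conditions. arXiv:2606.13029.
\bibitem{BGRS} W. Bulla, F. Gesztesy, W. Renger, B. Simon. Weakly coupled bound states in quantum waveguides. \emph{Proc. Amer. Math. Soc.} 125, 1997.
\bibitem{CDN} L. Carillo, L. Delande, B. Nectoux. Entropic metastability for drifted reflected Brownian motion: quasi-stationary distributions, regularity, and the exit position distribution. arXiv:2610.26378.
\bibitem{CSV} N. Champagnat, R. Schott, D. Villemonais. Probabilistic non-asymptotic analysis of distributed algorithms. arXiv:1802.02644.
\bibitem{CDS} F. Comets, F. Delarue, R. Schott. Distributed algorithms in an ergodic Markovian environment. \emph{Random Structures Algorithms} 30, 2007.
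\bibitem{DFJ} M. Dyer, A. Frieze, M. Jerrum. On counting independent sets in sparse graphs. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{Fla} P. Flajolet. The evolution of two stacks in bounded space and random walks in a triangle. \emph{Proc. MFCS}, 1986.
\bibitem{KM} S. Karlin, J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.
\bibitem{KR} S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 1980.
\bibitem{Kie} D. Kielty. Degeneration of the spectral gap with negative Robin parameter. arXiv:2105.02323.
\bibitem{KS} M. Klaus, B. Simon. Coupling constant thresholds in nonrelativistic quantum mechanics I. \emph{Ann. Physics} 130, 1980.
\bibitem{LS} G. Louchard, R. Schott. Probabilistic analysis of some distributed algorithms. \emph{Random Structures Algorithms} 2, 1991.
\bibitem{Mai} R. S. Maier. Colliding stacks: a large deviations analysis. \emph{Random Structures Algorithms} 2, 1991.
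\bibitem{Oca} W. O\c{c}afrain. Convergence to quasi-stationarity through Poincar\'e inequalities and Bakry--\'Emery criteria. arXiv:2001.07794.
\bibitem{PW} L. E. Payne, H. F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.} 5, 1960.
\bibitem{Wol} J. Wolfson. Eigenvalue gap theorems for a class of nonsymmetric elliptic operators on convex domains. arXiv:1212.1669.
\end{thebibliography}

\end{document}
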